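# Sharp Thresholds for Inferring the Type of a Phase Transition from Noisy Snapshots in Random Graph Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random graph hidden Markov models (RG-HMMs) were introduced to infer, from noisy snapshots of a growing network, what type of phase transition it has undergone. We determine how many snapshots this takes, for a network on $N\to\infty$ nodes observed $M$ times with fixed error rates. Without edge death, the Erdős–Rényi and product rule processes become distinguishable at a sharp threshold of order $\log N$, whose constant we find. With edge death, they can be distinguished consistently if and only if $M\to\infty$, however slowly. Fast tests that use no model parameters attain both thresholds. Ruling out a discontinuous transition is strictly harder. Without edge death it has a second, larger sharp threshold, and with edge death it is possible if and only if $M/\log N\to\infty$. Below these thresholds we construct a process whose giant component appears in a jump, but whose observations have vanishing total variation distance from those of the Erdős–Rényi process.

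*Keywords: Achlioptas process, discontinuous percolation, detection threshold, Bayes factor, channel comparison*

## 1 Introduction

Functional brain networks recorded during a seizure can pass quickly from many small components to one giant connected component (GCC). It matters how this happens. A single expanding cluster and a collection of clusters that suddenly merge suggest different interventions. The networks, however, are seen only at intervals and with errors on every node pair.

Viles et al. (2016) posed this as a statistical problem. They compared the classical process of Erdős and Rényi (1960), denoted ER, with the product rule (PR) of Achlioptas et al. (2009), allowing for edge death and noise. Zhu et al. (2021) developed the continuous-time RG-HMM, together with a Bayes factor test of ER against PR, and applied it to seizure recordings. Both papers assess their tests by simulation. The asymptotic theory of Zhu et al. concerns estimation at stationarity, and they leave the nonstationary percolation period open.

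Two questions remain. How much data does it take to tell ER from PR? And how much does it take to learn the type of the transition? These questions differ, since the birth-only PR transition is steep but continuous (Riordan and Warnke, 2012). A finding in favor of ER says that the transition was gradual only if abrupt alternatives can also be excluded.

Related theory addresses other targets. Chang et al. (2022) and MacDonald and Kolaczyk (2026) estimate subgraph densities from noisy networks. Hou and Liu (2026) find the threshold for recovering a static hidden sparse graph. Closest to our first question, Wee and Mao (2025) and Addario-Berry et al. (2026) find detection thresholds for planted matchings, and the latter also for spanning trees. Their planted graphs are static and have explicit laws. Here both hypotheses contain a hidden dynamic graph, and under PR each step depends on components of unbounded size.

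In this paper we answer both questions. Table 1 gives the thresholds. The constants $D_1$ and $D_2$ are the Kullback–Leibler and order-two Rényi divergences between one observation of an edge and one of a non-edge. Observation ends when the mean degree reaches $T>1$.

| Testing problem | Without edge death | With edge death |
|---|---|---|
| ER against PR | $M\sim\dfrac{\log N}{2D_2}$ | $M\to\infty$ |
| ER against all discontinuous regimes | $M\sim\dfrac{T\log N}{(T-1)D_1}$ | $\dfrac{M}{\log N}\to\infty$ |

*Table 1: Number of snapshots needed for consistent testing. Each entry has matching upper and lower bounds.*

Edge death has been regarded as a confounder. In fact it makes the first problem much easier and the second harder. Thus there is a range of sampling rates in which ER is reliably distinguished from PR, while no procedure can tell whether the GCC emerged continuously.

Our logarithmic lower bounds come from one inequality, which compares the noisy snapshots with an error-free view of a small random sample of the edges. It adapts the idea of comparing a noisy channel with an erasure channel (Makur and Polyanskiy, 2018; Polyanskiy and Wu, 2020).

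Section 2 defines the model. Section 3 treats ER against PR, and Section 4 treats the type of the transition. Section 5 is a discussion. All proofs of the theorems are in the Supplement that follows it.

## 2 Model Definition

We use the RG-HMM of Zhu et al. (2021), started from the empty graph. There are $N$ nodes and $K=\binom N2$ node pairs.

### 2.1 Continuous-time Percolation Regimes

Transitions occur at the points of a Poisson process of rate $\gamma$. Each is the birth or death of one edge. A death is followed by a birth with probability $p$, and a birth is followed by a death with probability $q$. A birth is forced when the graph is empty, and a death when it is complete. We assume $0\le q<p\le1$, so that the network grows. When $q=0$ no edge dies.

Put
$$b=\frac{p}{p-q},\qquad d=\frac{q}{p-q}=b-1,$$
and choose the unit of time so that $\gamma=(b+d)N/2$. The hidden graph $G(t)$ then has mean degree $t+o_P(1)$.

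The transition times, marked as births or deaths, form the ***schedule***. A ***regime*** specifies, for each $N$, the conditional law given the schedule of which edges are added and deleted.

(i) In the ***ER regime***, a birth adds a uniform non-edge and a death deletes a uniform edge.

(ii) In the ***PR regime***, two candidates are drawn uniformly, from the non-edges at a birth and from the edges at a death. The score of a candidate is the product of the component sizes of its endpoints, computed with that candidate absent. A birth adds the candidate of lower score, and a death deletes the candidate of higher score. Ties are settled by the order of drawing.

A regime is ***symmetric*** if it is invariant under relabeling the nodes. It is ***diffuse*** if, given the schedule and the past, each pair is added at a birth with probability $O(1/K)$, as long as there are $O(N)$ edges. ER and PR have both properties. So does every label-invariant Achlioptas rule with a fixed number of candidates.

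### 2.2 Observation Model

Fix $T>0$ and $\alpha,\beta\in(0,1/2)$. We observe snapshots $G^\star(t_m)$ at times $t_m=mT/M$, for $m=1,\dots,M$. Each non-edge of $G(t_m)$ is recorded as an edge with probability $\alpha$, and each edge is missed with probability $\beta$. Errors are independent across pairs and snapshots. Define
$$\Lambda(\theta)=\log\left\{\frac{(1-\beta)^{1+\theta}}{\alpha^{\theta}}+\frac{\beta^{1+\theta}}{(1-\alpha)^{\theta}}\right\},\qquad D_1=\Lambda'(0),\qquad D_2=\Lambda(1).$$
Then $0<D_1<D_2$.

Limits are taken as $N\to\infty$ with $M=M(N)$. We write $\mathbb P_{\rm X}$ for the law of the snapshots under a regime X, and TV for total variation distance. A test is *consistent* if both of its error probabilities tend to zero.

## 3 Hypothesis Testing of ER against PR

### 3.1 Networks with Edge Death

Let $S_N(s,t)$ be $2/N$ times the number of edges alive throughout $[s,t]$. Under ER, an edge's risk of death does not depend on its age. The limit $S$ of $S_N$ therefore satisfies
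$$S(s,u)S(t,t)=S(s,t)S(t,u),\qquad s\le t\le u. \tag{1}$$
Under PR, in the early part of the process, newborn edges are more likely than average to touch another edge, and so they die faster. We test (1).

Let $n=\lfloor\log\min(M,N)\rfloor$, and let $r_i=\lfloor iM/(n+1)\rfloor$ for $1\le i\le n$. Let $\xi_e(i)$ indicate that pair $e$ appears in more than half of snapshots $r_i+1,\dots,r_i+n^2$. Let $\hat\alpha$ be the edge density of the first snapshot, and let $a(x)=P(\mathrm{Bin}(n^2,x)>n^2/2)$. Set
$$\hat S_{ij}=\frac2N\sum_e\left\{\xi_e(i)\xi_e(j)-a(\hat\alpha)^{1+\mathbf 1\{i\ne j\}}\right\},\qquad \Psi=\max_{i<j<l}\left|\hat S_{il}\hat S_{jj}-\hat S_{ij}\hat S_{jl}\right|.$$
The ***survival test*** rejects ER when $\Psi>1/n$.

**Theorem 3.1.** *Assume $q>0$.*

*(a) If $M\to\infty$, the survival test is consistent for ER against PR.*

*(b) If $M$ is bounded, every test whose size under ER tends to zero has power tending to zero under PR.*

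### 3.2 Networks without Edge Death

Without deaths, lifetimes carry no information about the rule. We count *wedges*, that is, pairs of edges sharing a node. This amounts to a degree variance test, as used for static graphs by Arias-Castro and Verzelen (2014) and Addario-Berry et al. (2026).

Let $g=\lfloor\sqrt{\log N}\rfloor$. When $r+g+w\le M$, let $\hat G(r,w,j)$ consist of the pairs that appear in more than half of snapshots $r+1,\dots,r+g$ and in at least $j$ of the next $w$ snapshots. If this graph has $m$ edges and $\omega$ wedges, put
$$Z=\omega-\frac4{N+1}\binom m2 .$$
The ***wedge test*** rejects ER if $Z<-mN^{-1/2}\log^3N$ for some $r\in\{\lfloor M/i\rfloor:1\le i\le\log N\}$ and some $1\le j\le w\le\log^2N$.

**Theorem 3.2.** *Assume $q=0$.*

*(a) If $\liminf M/\log N>1/(2D_2)$, the wedge test is consistent for ER against PR.*

*(b) If $\limsup M/\log N<1/(2D_2)$, then $\mathrm{TV}(\mathbb P_{\rm ER},\mathbb P_{\rm X})\to0$ for every symmetric diffuse regime* X*, including PR.*

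Neither test uses $p,q,\alpha,\beta$ or $T$. Both run in time $N^2(\log N)^{O(1)}$. The lower bounds hold even when all parameters are known.

### 3.3 Bayes Factor

In our time units, an unknown transition rate corresponds to an unknown $T$.

**Corollary 3.3.** *Give $(p,q,\alpha,\beta,T)$ a fixed proper prior under each of ER and PR. Assume that $M\to\infty$ and that, under the PR prior, almost surely either $q>0$ or $\liminf M/\log N>1/(2D_2)$. Then the prior-averaged error probabilities of the Bayes factor test tend to zero.*

To see this, reject ER when either of our tests does. The proofs show that both have vanishing size for every $q\ge0$. By dominated convergence, the sum of the averaged errors tends to zero. The Bayes factor test minimizes this sum.

## 4 Hypothesis Testing of the Type of Transition

Let $L_N(t)$ be the proportion of nodes in the largest component of $G(t)$. Under ER it converges in probability to $\rho(t)$, the largest solution of $\rho=1-e^{-t\rho}$. This curve is continuous, and it is positive exactly when $t>1$.

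Call a regime ***discontinuous*** if there are $\tau\in(0,T)$ and $\delta>0$ such that $L_N(t)\to0$ in probability for each $t<\tau$, while $P(L_N(t)\ge\delta)\to1$ for each $t>\tau$ close enough to $\tau$.

**Theorem 4.1.** *Assume $T>1$. Let $c^\star=T/\{(T-1)D_1\}$ if $q=0$, and let $c^\star=\infty$ if $q>0$.*

*(a) If $\limsup M/\log N<c^\star$, there are $\tau\in(1,T)$ and a regime* X *under which*
$$\sup_{t\le\tau}L_N(t)\xrightarrow{P}0,\qquad L_N(t)\xrightarrow{P}\rho(t)\quad\text{for each }t\in(\tau,T],$$
*and yet $\mathrm{TV}(\mathbb P_{\rm ER},\mathbb P_{\rm X})\to0$. When $q=0$, any $\tau\in(1,T)$ can be prescribed.*

*(b) Suppose that $q=0$ and $\liminf M/\log N>c^\star$, or that $M/\log N\to\infty$. Then a single test is consistent for ER against every discontinuous regime.*

The regime in (a) leaves in place the edges that are observed long enough to be recovered. It moves the others so that the network grows as about $\log N$ separate modules, which merge just after time $\tau$. Accumulating large components before joining them is a familiar route to a jump (Friedman and Landsberg, 2009). The point here is that it can be done with no detectable effect on the data.

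This also explains the role of edge death. Whenever $M=O(\log N)$, a positive fraction of the edges alive at the critical time are too short-lived to be recovered. Those edges suffice to change the type of the transition.

## 5 Discussion

We have located the thresholds for both testing problems during the nonstationary period of the RG-HMM. They never coincide. Without edge death, the second is more than twice the first. For example, the error rates $\alpha=0.068$ and $\beta=0.435$ fitted to one seizure segment by Zhu et al. give thresholds of about $0.31\log N$ and $1.16\,T(T-1)^{-1}\log N$.

With edge death, suppose that $M\to\infty$ and $M=O(\log N)$. Then every consistent test of ER against PR reports ER, with probability tending to one, on data from the discontinuous regime of Theorem 4.1. Evidence for ER over PR at such sampling rates supports a gradual transition only if one assumes that no other mechanism is possible.

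The results have limits. They are asymptotic and assume an empty initial graph and independent errors at fixed rates. They do not describe the behavior exactly at the two sharp thresholds. Corollary 3.3 concerns the exact Bayes factor and not its Schwarz or particle approximations. The regime in Theorem 4.1(a) is not a Markov rule on the current graph, and for $q>0$ its jump becomes small as $\limsup M/\log N$ grows. The test in Theorem 4.1(b) uses the parameter values, and we do not claim that it is efficient. Errors correlated in time, as produced by overlapping recording windows, are a natural next case.

# Supplementary Materials

## S1 Preliminaries

The letter $C$ denotes constants that do not depend on $N$, and "whp" means with probability tending to one. We write $(a)_r=a(a-1)\cdots(a-r+1)$, and $\mathrm{KL}(x\|y)$ for the divergence between Bernoulli laws.

The stationary probability of a birth is $p/(p+q)=b/(b+d)$. The edge count has positive drift, so it returns to zero only $O_P(1)$ times. By the law of large numbers, there is a sequence $\epsilon_N\to0$ such that whp, for all $t\le T$, the numbers of births and deaths in $[0,t]$ are within $\epsilon_NN$ of $btN/2$ and $dtN/2$. Call such a schedule *regular*. It has at most $CN$ transitions. We restrict to regular schedules throughout, which changes every law by $o(1)$ in total variation.

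Number the births $1,2,\dots$, and call the pair $e_i$ added at birth $i$ its *label*. Let $H$ be the graph of all labels used by time $T$. In a diffuse regime, successive conditioning shows that, given the schedule,
$$P(r\text{ specified births receive specified labels})\le(C/K)^r. \tag{2}$$
Consequently the degrees in $H$ have bounded second moments, the maximum degree is at most $\log N$ whp, and only $O_P(1)$ births share a label with another birth.

The *skeleton* is the schedule together with the record of which birth is undone at each death. Under ER, all paths with a given schedule are equally likely. Given the skeleton, the labels are therefore uniform over the assignments in which births alive at the same time have distinct labels. In particular, ER is invariant under all permutations of the $K$ pairs.

We use two published facts about a uniform random graph with $(y+o(1))N/2$ edges.

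**(F1)** (Erdős and Rényi, 1960.) For fixed $\ell$, the proportion of nodes in components of size at least $\ell$ converges in probability to a constant $\rho_\ell(y)$, and $\rho_\ell(y)\downarrow\rho(y)$ as $\ell\to\infty$. If $y<1$, all components have size $O(\log N)$ whp.

**(F2)** (Bollobás et al., 2007, Theorem 3.9.) For each $\epsilon>0$ there is $\delta>0$ such that whp every graph obtained by changing at most $\delta N$ edges has a largest component of size within $\epsilon N$ of $\rho(y)N$.

## S2 A Subsampling Inequality

Fix patterns $x_1,\dots,x_k\in\{0,1\}^M$, where $k\le K/2$. Suppose that they take $J$ distinct values and that each has at most $w$ ones. Let $(e_1,\dots,e_k)$ be a random tuple of distinct pairs with law $\mu$. Let $e_i$ be present at the observation times marked by $x_i$, and let all other pairs be absent. Write $\mathbb P^\mu$ for the law of the noisy snapshots.

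For $R\subseteq\{1,\dots,k\}$, let $\mu_R$ be the density of $(e_i)_{i\in R}$ with respect to $|R|$ independent uniform pairs. Let $\|\cdot\|$ be the corresponding $L^2$ norm.

**Lemma S1.** *Suppose that $4J(k/K)^\theta e^{w\Lambda(\theta)}\le\eta<1$ for some $\theta\in[0,1]$. Let $R$ contain each index independently with probability $\eta$. Then, for any two laws $\mu$ and $\nu$,*
$$4\,\mathrm{TV}(\mathbb P^\mu,\mathbb P^\nu)^2\le(1-\eta)^{-J}\,E\|\mu_R-\nu_R\|^2 .$$

*Proof.* Group the indices into classes $1,\dots,J$ by pattern, with sizes $k_j$. Give each pair the class of the index that it carries, or class $0$ if it carries none. Let $P_j$ be the law of the $M$ observations of a pair of class $j$. Define
$$\lambda=\frac kK,\qquad \pi_j=\frac{k_j/K}{1+\eta\lambda}\quad(j\ge1),\qquad\pi_0=1-\sum_{j\ge1}\pi_j\ge\frac12 .$$
Introduce a second channel, with output laws $\Theta_0=\delta_0$ and $\Theta_j=\eta\delta_j+(1-\eta)\delta_0$. Put $\bar P=\sum_{j\ge0}\pi_jP_j$ and $\bar\Theta=\sum_{j\ge0}\pi_j\Theta_j$. On $\mathbb R^{J+1}$ consider the positive semidefinite forms
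$$\mathcal A(u)=\sum_y\frac{\{\sum_ju_jP_j(y)\}^2}{\bar P(y)},\qquad\mathcal B(u)=\sum_z\frac{\{\sum_ju_j\Theta_j(z)\}^2}{\bar\Theta(z)} .$$

*Step 1: $\mathcal A\le\mathcal B$.* If $u=c\pi+u'$ with $\sum_ju'_j=0$, then $\mathcal A(u)=c^2+\mathcal A(u')$, and likewise for $\mathcal B$. So assume $\sum_ju_j=0$. Then $\sum_ju_jP_j=\sum_{j\ge1}u_j(P_j-P_0)$, and Cauchy–Schwarz gives
$$\mathcal A(u)\le\left(\sum_{j\ge1}\frac{u_j^2}{\pi_j}\right)\sum_{j\ge1}\pi_j\sum_y\frac{P_j(y)^2+P_0(y)^2}{\bar P(y)} .$$
We have $P_0/\bar P\le2$ and
$$\pi_jP_j/\bar P\le\min(1,2\lambda P_j/P_0)\le2(\lambda P_j/P_0)^\theta .$$
The second factor is thus at most $2J\lambda^\theta e^{w\Lambda(\theta)}+2\lambda\le\eta$. The terms $z\ge1$ of $\mathcal B(u)$ sum to $\eta\sum_{j\ge1}u_j^2/\pi_j$, which proves the claim.

*Step 2: tensorization.* It follows that $\mathcal A^{\otimes K}\le\mathcal B^{\otimes K}$. Apply this to the difference between the laws, under $\mu$ and $\nu$, of the array of classes. Together with Cauchy–Schwarz, this gives
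$$4\,\mathrm{TV}^2\le\sum_y\frac{\{\mathbb P^\mu(y)-\mathbb P^\nu(y)\}^2}{\bar P^{\otimes K}(y)}\le\sum_z\frac{\{\tilde\mu(z)-\tilde\nu(z)\}^2}{\bar\Theta^{\otimes K}(z)} . \tag{3}$$
Here $\tilde\mu$ and $\tilde\nu$ are the laws of the array when only the indices in $R$ are retained.

*Step 3: comparison of weights.* Suppose that $z$ has $r_j\le k_j$ pairs of class $j\ge1$, and let $r=\sum_jr_j$. Write $\sum^z$ for the sum over all $(R,e_R)$ that produce $z$. Then $\tilde\mu(z)=\sum^zP(R)K^{-r}\mu_R(e_R)$, and
$$\Omega(z):=\sum\nolimits^zP(R)K^{-r}=K^{-r}\prod_jr_j!\,\mathrm{Bin}(k_j,\eta)(r_j).$$
Since $\bar\Theta(0)=1/(1+\eta\lambda)$, we also have
$$\bar\Theta^{\otimes K}(z)=(1+\eta\lambda)^{-K}\prod_j(\eta k_j/K)^{r_j}\ge K^{-r}\prod_jr_j!\,\mathrm{Poi}(\eta k_j)(r_j).$$

Each binomial-to-Poisson ratio is at most $(1-\eta)^{-1}$ (Antonelli and Regoli, 2005). Indeed, it equals $\mathrm{Poi}((1-\eta)k_j)(k_j-r_j)/\mathrm{Poi}(k_j)(k_j)$, and the function $x\max_i\mathrm{Poi}(x)(i)$ is nondecreasing, being $e^{-x}x^{i+1}/i!$ on $[i,i+1]$. Hence $\Omega(z)\le(1-\eta)^{-J}\bar\Theta^{\otimes K}(z)$. Finally, by Cauchy–Schwarz,
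$$\{\tilde\mu(z)-\tilde\nu(z)\}^2\le\Omega(z)\sum\nolimits^zP(R)K^{-r}\{\mu_R(e_R)-\nu_R(e_R)\}^2.$$
Substituting in (3) completes the proof. ∎

Note that $\|\mu_R-1\|^2=\|\mu_R\|^2-1$. When $\eta J\to0$, it therefore suffices to show that $E\|\mu_R\|^2\to1$ and $E\|\nu_R\|^2\to1$. Large values of $|R|$ will be handled by the bound
$$E\left[a^{|R|};\,|R|>r_0\right]\le2^{-r_0}E(2a)^{|R|}\le2^{-r_0}e^{2a\eta k}. \tag{4}$$

## S3 Proof of Theorem 3.1

### S3.1 Edge lifetimes

A transition changes $S_N$ by at most $2/N$. So $S_N$ is tight in the uniform topology, and each subsequential limit in law, $S$, is Lipschitz with $S(t,t)=t$. We do not need the limit to be unique under PR.

**Lemma S2.** *Under ER, $S(s,t)=s(s/t)^d$. Under PR with $q>0$, every limit $S$ almost surely violates (1) at some triple.*

*Proof.* We use the martingale argument behind the differential equation method (Wormald, 1995). Condition on the schedule. A count with bounded jumps differs from the sum of its conditional expected increments by $O_P(\sqrt N)$, uniformly in time. Divide by $N/2$ and pass to a subsequential limit. For almost every $t>0$, the derivative is then bounded by $b$ times any continuous bound on the expected increment at a birth, plus $d$ times such a bound at a death. This holds for both upper and lower bounds.

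Under ER this gives $\partial_tS(s,t)=-dS(s,t)/t$, which proves the first statement.

Now consider PR. Call an edge *attached* if it shares a node with another edge. A candidate has score one exactly when it would be unattached, and otherwise its score is at least two. Fix a small $s>0$. Let $U(t)$ count the attached edges and, for $t\ge s$, let $V(t)$ count the attached edges born after $s$. Both counts have jumps of size at most three. We normalize them by $N/2$ and take their limits jointly with $S$. Put
$$\phi(t)=U(t)/t,\qquad Y(t)=t-S(s,t).$$
Implied constants below depend only on $d$.

*Step 1: attached edges among all edges.* The proportion $z$ of non-isolated nodes satisfies $t-U\le z\le t$ in the limit. A newborn edge is attached exactly when both candidates would be, which has probability $(2z-z^2)^2+o(1)$. The number of attached edges then grows by at most two, unless both endpoints were non-isolated. That exception has probability at most $4z^3+o(1)$, and the growth is then at most three. A death removes an attached edge with probability $2\phi-\phi^2+o(1)$ and never creates one. Thus
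$$U'\le b(8t^2+4t^3)-d(2\phi-\phi^2).$$
This first gives $\phi=O(t^2)$, and then $(t^{2d}U)'\le8bt^{2+2d}+O(t^{3+2d})$. Since $b=1+d$,
$$\phi(t)\le\left(4-\frac4{3+2d}\right)t^2+O(t^3). \tag{5}$$

*Step 2: attached edges among young edges.* A newborn edge is attached with limiting probability $4t^2-O(t^3)$. An edge counted by $V$ ceases to be counted only if it is deleted or its only neighboring edge is deleted. Each edge is deleted with at most twice the uniform probability. Hence
$$V'\ge b\{4t^2-O(t^3)\}-4dV/t.$$
Also $V\le Y$ and $t-s\le Y\le b(t-s)$. For $s<t\le s+s^4$ we have $V/t=O(s^3)$, and so
$$V(t)\ge\{4s^2-O(s^3)\}Y(t). \tag{6}$$

*Step 3: old edges die too slowly.* Relative to the uniform probability, an unattached edge is deleted with weight $1-\phi+o(1)$. An attached edge is deleted with weight at least $2(1-\phi)+o(1)$. A death therefore removes an edge born after $s$ with limiting probability at least $(1-\phi)(Y+V)/t$. By (5) and (6), for $s$ small enough and $s<t\le s+s^4$,
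$$(1-\phi)(Y+V)\ge\left\{1+\frac{4s^2}{3+2d}-O(s^3)\right\}Y>Y.$$
So $\partial_tS(s,t)>-dS(s,t)/t$ almost everywhere on this interval. With $u=s+s^4$, we get
$$S(s,u)>s(s/u)^d. \tag{7}$$

*Step 4: identity (1) fails.* A death in $[t,t+h]$ removes an edge born after $t$ with probability at most $2bh/t+o(1)$. Hence $S(t,t+h)=t-dh+O(h^2/t)$. If (1) held everywhere, an equal partition $s=u_0<\dots<u_l=u$ would give
$$\frac{S(s,u)}s=\prod_{i<l}\frac{S(u_i,u_{i+1})}{u_i}\longrightarrow(s/u)^d\qquad(l\to\infty).$$
This contradicts (7). ∎

### S3.2 Part (a)

Write $s_i=t_{r_i}$. We claim that, under ER and under PR,
$$\max_{i\le j}|\hat S_{ij}-S_N(s_i,s_j)|=O_P(n^4e^{-n}). \tag{8}$$
If a pair does not change status during a window, its majority vote errs with probability at most $e^{-cn^2}$, for some $c>0$. There are four sources of error in (8).

(i) We have $\hat\alpha-\alpha=O_P(1/N)$, and $a'$ is exponentially small in $n^2$ near $\alpha$. Replacing $\hat\alpha$ by $\alpha$ changes all the $\hat S_{ij}$ by $O_P(e^{-n})$.

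(ii) Given the hidden path, pairs outside $H$ then contribute independent centered terms. After scaling by $2/N$, their total variance is $O(e^{-cn^2})$.

(iii) For the $O(N)$ pairs in $H$, centering and voting errors contribute $O(e^{-cn^2})$ in expectation.

(iv) The expected number of transitions in a window is $O(Nn^2/M)$, and the expected number of reused labels is $O(1)$. After scaling, these contribute $O(n^2e^{-n})$.

Summing the bounds over the at most $n^2$ entries proves (8).

Under ER, condition on the path up to time $s_j$ and on the number of its current edges that survive to $s_l$. The survivors form a uniform subset of those edges. The number of them born by $s_i$ is hypergeometric, so
$$S_N(s_i,s_l)S_N(s_j,s_j)-S_N(s_i,s_j)S_N(s_j,s_l)$$
has second moment $O(1/N)$. Thus $\Psi=O_P(n^4e^{-n}+n^3N^{-1/2})=o_P(1/n)$. This holds for all $q\ge0$.

Under PR, every subsequence has a further subsequence along which $S_N$ converges in law. By (8), $\Psi$ then converges in law to the largest violation of (1) by $S$. This is almost surely positive by Lemma S2. Hence $P(\Psi>1/n)\to1$.

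### S3.3 Part (b)

Passing to subsequences, we may take $M$ constant. Let $\mathbb Q$ be the law of the snapshots when the hidden graph is always empty. Let $Y_e$ be the observations of pair $e$. For a pattern $x\in\{0,1\}^M$, let $f_x(Y_e)$ be its likelihood ratio against the zero pattern. Then $0\le f_x\le C$ and $E_{\mathbb Q}f_x=1$.

Take two independent PR paths, with patterns $x_e,x'_e$ and label graphs $H,H'$. Each birth of the first path lands in $H'$ with conditional probability $O(1/N)$. Therefore
$$E_{\mathbb Q}\left(\frac{d\mathbb P_{\rm PR}}{d\mathbb Q}\right)^2=E\prod_eE_{\mathbb Q}[f_{x_e}f_{x'_e}]\le E\,C^{|H\cap H'|}\le\{1+O(1/N)\}^{CN}=O(1).$$
So events of vanishing $\mathbb Q$-probability have vanishing $\mathbb P_{\rm PR}$-probability.

Under ER, condition on the multiset of nonzero patterns, of which there are at most $CN$. They are carried by a uniform tuple of distinct pairs. Let $\bar f=\min_xK^{-1}\sum_ef_x(Y_e)$. Then $\bar f\le1$, and $\bar f=1-O_P(1/N)$ under $\mathbb Q$. Summing over the pairs of the tuple one at a time gives
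$$\frac{d\mathbb P_{\rm ER}}{d\mathbb Q}\ge\{\bar f-O(1/N)\}_+^{CN}=e^{-O_P(1)}\quad\text{under }\mathbb Q.$$
So events of vanishing $\mathbb P_{\rm ER}$-probability have vanishing $\mathbb Q$-probability. Apply the two implications to the rejection region. ∎

## S4 Proof of Theorem 3.2

### S4.1 Part (a)

Let $\zeta=4/(N+1)$, the probability that two distinct uniform pairs share a node. For $e\ne f$, put $h(e,f)=\mathbf 1\{e\text{ and }f\text{ share a node}\}-\zeta$. Then $\sum_{f\ne e}h(e,f)=0$. If $\xi_e$ indicates that $e\in\hat G$, it follows that for any constant $a_0$,
$$Z=\sum_{e<f}h(e,f)\xi_e\xi_f=\sum_{e<f}h(e,f)(\xi_e-a_0)(\xi_f-a_0). \tag{9}$$

*Size.* Under ER, for any $q$, the graph $\hat G$ is uniform given its edge count $m$. The zero row sums give $E(Z\mid m)=0$ and
$$\mathrm{Var}(Z\mid m)=\binom m2\zeta(1-\zeta)\left\{1-\frac{2(m-2)}{K-2}+\frac{(m-2)(m-3)}{(K-2)(K-3)}\right\}\le\frac{2m^2}N.$$
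There are at most $\log^5N$ triples $(r,w,j)$. By Chebyshev's inequality, the size is at most $2/\log N$.

*Choice of a triple under PR.* Put $v=\alpha(1-\alpha)$ and $u=1-\alpha-\beta$, so that $e^{D_2}=1+u^2/v$. Let $x=(1-\beta)^2e^{-D_2}/\alpha$ and $\kappa=\mathrm{KL}(x\|1-\beta)$. Direct calculation gives $x-(1-\beta)=\beta(1-\beta)u/(ve^{D_2})$. Also
$$ve^{D_2}=v+u^2>v+(1/2-\alpha)^2=1/4>\beta(1-\beta).$$
The inequality $\mathrm{KL}\le\log(1+\chi^2)$ now yields
$$\kappa\le\log\left\{1+\frac{u^2}v\cdot\frac{\beta(1-\beta)}{ve^{2D_2}}\right\}<D_2 .$$

We may therefore choose $c<\liminf M/\log N$ with $c\kappa<1/2<cD_2$. Take $w=\lfloor c\log N\rfloor$ and $r=\lfloor M/i\rfloor$. Here $i$ is a constant so large that $r+g+w\le M$ eventually and $s:=T/i\le1/20$. Let $j$ be a mode of $\mathrm{Bin}(w,x)$.

Write $B_1=\mathrm{Bin}(w,1-\beta)$ and $B_0=\mathrm{Bin}(w,\alpha)$. Then
$$B_1(j)=N^{-c\kappa+o(1)},\qquad\frac{B_1(j)^2}{B_0(j)}=e^{wD_2}\,\mathrm{Bin}(w,x)(j)=N^{cD_2+o(1)}.$$
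Given the hidden path, the $\xi_e$ are independent. Let $a_0$ be their mean outside $H$, and let $a_1$ be their mean on $G(t_r)$. We have $a_1\ge(1-o(1))B_1(j)$. Monotonicity of the binomial likelihood ratio gives $a_1/a_0\ge B_1(j)/B_0(j)\to\infty$. Put $\Delta=a_1-a_0$ and $A=Na_0+\Delta$. For some $\delta>0$ and large $N$,
$$\frac{\Delta^2}A\ge\frac12\min\left(\Delta,\frac{\Delta^2}{Na_0}\right)\ge N^{-1/2+\delta}. \tag{10}$$

*Mean under PR.* A birth creates wedges only if both candidates touch existing edges. Before time $t_r$, a candidate's endpoints have expected degree sum at most $2s+o(1)$. The other candidate touches an edge with probability at most $2s+o(1)$. So each birth creates at most $8s^2+o(1)$ wedges in conditional expectation. These increments have bounded second moments. Hence $G(t_r)$ has at most $4s^3N+o_P(N)$ wedges.

Write the conditional mean of $\xi_e$ as $a_0+\Delta_e$, where $0\le\Delta_e\le\Delta$. Edges born after $t_{r+g}$ pass the majority vote with probability $o(1)$, so they have $\Delta_e=o(\Delta)$. Only $o(N)$ edges are born between $t_r$ and $t_{r+g}$. By (2), they lie in $o_P(N)$ wedges, and $H$ has $O_P(N)$ wedges in all. Thus (9) gives, whp,
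$$E(Z\mid\text{path})\le\Delta^2N\{4s^3-s^2/2+o_P(1)\}\le-\Delta^2Ns^2/4 .$$

*Variance under PR.* Expand (9) in the centered variables $\xi_e-a_0-\Delta_e$. Their variances satisfy $\sigma_e^2\le a_0+\Delta_e$. Suppose that $H$ has maximum degree at most $\log N$. Then $\sum_e\sigma_e^2=O(NA)$, the sum of $\sigma_e^2$ over the pairs at any one node is at most $A\log N$, and $\sum_fh(e,f)\Delta_f=O(\Delta\log N)$. Therefore
$$\mathrm{Var}(Z\mid\text{path})=\sum_e\sigma_e^2\Big\{\sum_{f\ne e}h(e,f)\Delta_f\Big\}^2+\sum_{e<f}h(e,f)^2\sigma_e^2\sigma_f^2=O(NA^2\log^2N).$$
Since $m=O_P(NA)$,
$$Z+mN^{-1/2}\log^3N\le-\Delta^2Ns^2/4+O_P(\sqrt N A\log^3N).$$
By (10), the right side is negative whp.

### S4.2 Part (b)

Condition on the schedule. This fixes the number $k\le CN$ of births and their patterns, of which at most $M$ are distinct. For some $\delta\in(0,1/4)$, Lemma S1 applies with $\theta=1$, $w=M$ and $\eta=N^{-1/2-2\delta}$. Since ER is itself symmetric and diffuse, it suffices to show that $E\|\nu_R\|^2\to1$ for the label law $\nu$ of any such regime.

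By (2), $\nu_R\le C^{|R|}$. By (4), sets with $|R|>r_0:=N^{1/2-\delta}$ contribute $o(1)$. Now fix $R$ with $|R|=r\le r_0$.

Suppose that exactly $l$ pairs of the tuple $e_R$ share a node with another pair of the tuple. Consider the node permutations that fix all endpoints of those $l$ pairs. They map $e_R$ to at least $\{(N-2r)^2/2\}^{r-l}$ different tuples. These tuples are equally likely by symmetry, and their total probability is at most $(C/K)^l$ by (2). Hence
$$\nu_R(e_R)\le C^l(1-2r/N)^{-2r}=(1+o(1))C^l .$$

Let $u_l$ be the probability that each of $l$ independent uniform pairs shares a node with another. Such pairs cover at most $3l/2$ nodes. When their $2l$ endpoints are revealed in turn, at least $l/2$ must therefore repeat an earlier node. Each does so with conditional probability at most $4l/N$, so $u_l\le4^l(4l/N)^{l/2}$. Using (2) again,
$$\|\nu_R\|^2=E_\nu\,\nu_R(e_R)\le(1+o(1))\Big\{1+\sum_{l=2}^r\binom rlC^{2l}u_l\Big\}\le(1+o(1))\Big\{1+\sum_{l\ge2}\Big(\frac{8eC^2r}{\sqrt N}\Big)^l\Big\}.$$
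This is $1+o(1)$, uniformly over $r\le r_0$ and over regular schedules. Averaging over the schedule completes the proof. ∎

## S5 Proof of Theorem 4.1

### S5.1 Construction of the discontinuous regime

Let $c=\limsup M/\log N<c^\star$. We generate an ER path and then change some of its labels. First we choose times $s<1<\tau$ and a set of *eligible* births.

If $q=0$, choose $s\in(0,1)$ with $cD_1(T-s)/T<1$, and choose any $\tau\in(1,T)$. The births in $(s,\tau]$ are eligible.

If $q>0$, choose $0<h<\min(1,T-1)$ with $2hcD_1/T<1$. A birth is eligible if it occurs in $(1-h,1]$ and is undone in $(1,1+h]$. By Lemma S2 and inclusion–exclusion, there are $(x+o_P(1))N/2$ such births, where
$$x=\{1-(1-h)^{1+d}\}\{1-(1+h)^{-d}\}>0.$$
Choose $0<s<1<\tau<T$ so close to $1$ that $s+b(\tau-s)-x<1$.

In both cases the following hold.

**(P1)** Each eligible edge is present in at most $w$ snapshots, where $\limsup wD_1/\log N<1$.

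**(P2)** The ineligible births alive at some time in $[s,\tau]$ number $(y_0+o_P(1))N/2$, for some $y_0<1$.

Call a birth *movable* if it is eligible and no other birth has the same label. Let $I$ be the set of movable births, and let $k=|I|$. Let $\mathcal F$ record the skeleton, the set $I$ and the labels outside $I$. Let $A$ be the set of pairs not used outside $I$. By Section S1, given $\mathcal F$, the labels of $I$ form a uniform tuple of distinct pairs from $A$. Call this law $\mu$.

Let $\Gamma$ be the graph of labels of the non-movable births alive at some time in $[s,\tau]$. Call $\mathcal F$ *good* if the components of $\Gamma$ have size at most $\log^2N$ and the labels outside $I$ form a graph of maximum degree at most $\log N$. By (P2), $\Gamma$ is a subcritical uniform random graph with $O_P(1)$ edges added. So $\mathcal F$ is good whp, by (F1).

Let $n=\lfloor\log N\rfloor$. Give each component of $\Gamma$ an independent uniform color from $\{1,\dots,n\}$, and let $\sigma$ be the resulting coloring of the nodes. Let $A_\sigma$ be the set of monochromatic pairs in $A$. By convexity, for every $\sigma$,
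$$|A_\sigma|-k\ge\frac{N^2}{2n}-CN. \tag{11}$$

The regime X replaces the labels of $I$ by a uniform tuple of distinct pairs from $A_\sigma$. It does so for every regular schedule, whether or not $\mathcal F$ is good. The result is a valid path with the same schedule. Let $\nu$ be the law of the new labels given $\mathcal F$, averaged over $\sigma$.

### S5.2 The snapshots are indistinguishable

Fix a good $\mathcal F$. The observations of pairs outside $A$ have the same law under ER and X, and are independent of the rest. So it suffices to bound $\mathrm{TV}(\mathbb P^\mu,\mathbb P^\nu)$.

The movable births have $J=O(\log^2N)$ distinct patterns. Recall that $\Lambda(\theta)/\theta\to D_1$ as $\theta\downarrow0$. By (P1), Lemma S1 therefore applies with a small $\theta>0$ and $\eta=N^{-2\delta}$, for some $\delta\in(0,1/2)$.

By (11), both $\mu_R$ and $\nu_R$ are at most $(2n)^{|R|}$. By (4), we need only consider $|R|=r\le N^{1-\delta}$. For such $R$,
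$$\|\mu_R\|^2=K^r/(|A|)_r=1+o(1).$$

For $\nu$ we use an overlap calculation of the kind standard for block models (Mossel et al., 2015). Let $\sigma'$ be an independent copy of $\sigma$. Write the proportion of nodes colored $i$ by $\sigma$ and $j$ by $\sigma'$ as $n^{-2}+X_{ij}$. Since $\sum_{i,j}X_{ij}=0$,
$$|A_\sigma\cap A_{\sigma'}|\le\frac{N^2}{2n^2}\Big(1+n^2\sum_{i,j}X_{ij}^2\Big).$$
By (11) and Jensen's inequality,
$$\|\nu_R\|^2=K^rE\frac{(|A_\sigma\cap A_{\sigma'}|)_r}{(|A_\sigma|)_r(|A_{\sigma'}|)_r}\le(1+o(1))E\exp\Big(rn^2\sum_{i,j}X_{ij}^2\Big)\le(1+o(1))Ee^{rn^4X_{11}^2}.$$
Hoeffding's inequality over the components of $\Gamma$ gives $P(|X_{11}|>x)\le2\exp(-2x^2N/\log^2N)$. As $rn^4\log^2N=o(N)$, the last expectation tends to one, uniformly over good $\mathcal F$. Averaging over $\mathcal F$ gives $\mathrm{TV}(\mathbb P_{\rm ER},\mathbb P_{\rm X})\to0$.

### S5.3 The transition is discontinuous

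Call $\sigma$ *balanced* if each color class has size within $N^{0.9}$ of $N/n$. For good $\mathcal F$, Hoeffding's inequality shows that this fails with probability at most $e^{-\sqrt N}$. We first show that relabeling preserves the counts of small components.

**Lemma S3.** *Let $\mathcal I$ be a set of $(y+o_P(1))N/2$ births determined by the skeleton, and let $G'_{\mathcal I}$ be the graph of their labels under* X. *For fixed $\ell$, the proportion of nodes in components of $G'_{\mathcal I}$ of size at least $\ell$ tends in probability to $\rho_\ell(y)$.*

*Proof.* Before relabeling, this holds by (F1). It suffices to show that, given a good $\mathcal F$, relabeling changes the first two moments of the complementary proportion by $o(1)$. We treat the second moment. The first is the same with one root.

Call the components of the graph formed by $\mathcal I\setminus I$ *pieces*. Choose two independent uniform root nodes. The event that both lie in components of size less than $\ell$ is a disjoint union of *configurations*. A configuration specifies the roots, and the $r\le\ell^2$ movable births in their components together with their labels. This determines the node set $W$ of those components. The configuration also requires that no other birth of $\mathcal I\cap I$ touches $W$.

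Let $k'=|\mathcal I\cap I|$. Under $\mu$, each configuration has probability
$$(1+o(1))N^{-2}K^{-r}\exp(-2k'|W|/N). \tag{12}$$
Given a balanced $\sigma$, we have $|A_\sigma|\sim K/n$, and $(1+o(1))|W|N/n$ pairs of $A_\sigma$ touch $W$. After relabeling, the probability is therefore $(1+o(1))n^r$ times (12) if the $r$ labels are monochromatic, and zero otherwise.

A configuration involves at most $r+2$ pieces. Call it *generic* if it involves exactly $r+2$, no two of which meet the same component of $\Gamma$. Its $r$ labels then form a forest on the components of $\Gamma$. They are all monochromatic with probability exactly $n^{-r}$. Unbalanced colorings contribute a relative error of $O(n^re^{-\sqrt N})$. So a generic configuration has the same probability under $\mu$ and $\nu$, up to a uniform factor $1+o(1)$.

For a non-generic configuration, there are $O(N^{r+1}\log^2N)$ choices of pieces, $O(N^r)$ choices of births, and $O(1)$ further choices. Each such configuration has probability at most $N^{-2}(2n/K)^r$ under either law. Their total probability is $O(n^r\log^2N/N)=o(1)$. ∎

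*Times up to $\tau$.* Every edge alive during $[s,\tau]$ is movable or belongs to $\Gamma$, so it is monochromatic. Hence $\sup_{s\le t\le\tau}L_N(t)\le2/n$ whp.

Next cover $[0,s]$ by finitely many intervals $[u,u']$ with $u+b(u'-u)<1$. Apply Lemma S3 to the births alive at some time in one such interval, and let $\ell\to\infty$. Their union has no component of linear size. Thus $\sup_{t\le\tau}L_N(t)\to0$ in probability.

*Times after $\tau$.* Fix $t\in(\tau,T]$. Lemma S3, applied to the births alive at $t$, gives $L_N(t)\le\rho(t)+o_P(1)$.

For the lower bound we use the classical sprinkling argument. Take $u\in(\tau,t)$ so close to $t$ that $y=u(u/t)^d>1$. Let $\mathcal I$ be the set of births alive throughout $[u,t]$, so that $|\mathcal I|=(y+o_P(1))N/2$. Let $\mathcal J$ be the set of births in $(u,t]$ that are alive at $t$ and share their label with no other birth. Then $|\mathcal J|\ge c'N$ whp, for some $c'>0$. These births are ineligible and play no part in $\Gamma$.

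Condition on the skeleton, $I$, $\mathcal J$, $\sigma$ and all final labels outside $\mathcal J$. This determines $G'_{\mathcal I}$. The labels of $\mathcal J$ range over the tuples of distinct unused pairs, with probabilities proportional to $(|A|)_k/(|A_\sigma|)_k$. As the tuple varies, $|A|$ is constant and $|A_\sigma|$ varies by $O(N)$. By (11), the conditional law has density at most
$$\{1+O(n/N)\}^k=e^{O(n)}=N^{O(1)}$$
with respect to the uniform law on these tuples.

Fix $0<\epsilon<\rho(y)/4$. There are at most $2^{N/\ell}$ ways to split the components of $G'_{\mathcal I}$ of size at least $\ell$ into two groups. Suppose that both groups contain at least $\epsilon N$ nodes. Then the probability that no label of $\mathcal J$ joins them is at most $N^{O(1)}(1-\epsilon^2)^{c'N}$. For large fixed $\ell$, a union bound shows that whp every such split is crossed by an edge of $G(t)$.

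By Lemma S3, these components contain at least $(\rho(y)-o_P(1))N$ nodes. Hence $L_N(t)\ge\rho(y)-3\epsilon$ whp, since otherwise the components of $G(t)$ could be grouped to give an uncrossed split. Letting $\epsilon\downarrow0$ and $u\uparrow t$ completes the proof of part (a).

### S5.4 Part (b)

Under either assumption, we can choose $t^\star\in(1,T)$ and $c>1/D_1$ such that
$$(1-t^\star/T)\liminf M/\log N>c.$$
Choose $x\in(\alpha,1-\beta)$ with $c\,\mathrm{KL}(x\|\alpha)>1$. Let $w=\lfloor c\log N\rfloor$. For $t\le t^\star$ define, as in Section 3.2,
$$\hat G_t=\hat G(\lfloor tM/T\rfloor,\,w,\,\lceil xw\rceil).$$

We claim that $\hat G_t$ and $G(t)$ differ in $o_P(N)$ pairs, uniformly over all regimes. By the Chernoff bound, the expected number of pairs outside $H$ that enter $\hat G_t$ is at most $Ke^{-w\mathrm{KL}(x\|\alpha)}=o(N)$. Only $o(N)$ pairs change status during the majority vote. The number of deaths during the next $w$ snapshots is zero if $q=0$, and is $o(N)$ if $M/\log N\to\infty$. Each of the remaining $O(N)$ pairs of $H$ is misclassified with probability $o(1)$. This proves the claim.

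Fix $\epsilon>0$. By (F2), each $t\in[0,t^\star]$ has a $\delta_t>0$ with the following property. Under ER, whp every graph within $3\delta_tN$ edge changes of $G(t)$ has a largest component of size within $\epsilon N$ of $\rho(t)N$. (For $t=0$ this is immediate.) Choose an open interval around $t$ on which $\rho$ varies by at most $\epsilon$, and in which regular schedules have at most $\delta_tN$ transitions for large $N$. Finitely many of these intervals cover $[0,t^\star]$.

Accept ER if, at each of their centers $t$, every graph within $2\delta_tN$ changes of $\hat G_t$ has a largest component of size within $\epsilon N$ of $\rho(t)N$. By the claim, ER is accepted whp when it is true. Under any regime, whp $G(t')$ is within $2\delta_tN$ changes of $\hat G_t$ for all $t'$ in the interval around $t$. Therefore
$$\sup_{\text{regimes}}P\Big(\text{accept ER and }\sup_{t\le t^\star}|L_N(t)-\rho(t)|>2\epsilon\Big)\to0 .$$
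By a diagonal argument, both conclusions persist when $\epsilon$ tends to zero slowly enough with $N$. This defines the test.

Finally, consider a discontinuous regime with jump time $\tau$. If $\tau>1$, then $L_N(t)\to0<\rho(t)$ for any $t$ with $1<t<\min(\tau,t^\star)$. If $\tau\le1$, then for $t$ slightly larger than $\tau$ we have $\rho(t)<\delta/2$, while $L_N(t)\ge\delta$ whp. In both cases the test rejects ER whp. ∎

## References

Achlioptas, D., D'Souza, R. M. and Spencer, J. (2009), 'Explosive percolation in random networks', *Science* 323.

Addario-Berry, L., Angel, O., Lugosi, G., Rácz, M. Z. and Schramm, T. (2026), 'The statistical threshold for planted matchings and spanning trees', arXiv:2602.07669.

Antonelli, S. and Regoli, G. (2005), 'On the Poisson-binomial relative error', *Statistics & Probability Letters* 71.

Arias-Castro, E. and Verzelen, N. (2014), 'Community detection in dense random networks', *Annals of Statistics* 42.

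Bollobás, B., Janson, S. and Riordan, O. (2007), 'The phase transition in inhomogeneous random graphs', *Random Structures & Algorithms* 31.

Chang, J., Kolaczyk, E. D. and Yao, Q. (2022), 'Estimation of subgraph densities in noisy networks', *Journal of the American Statistical Association* 117.

Erdős, P. and Rényi, A. (1960), 'On the evolution of random graphs', *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 5.

Friedman, E. J. and Landsberg, A. S. (2009), 'Construction and analysis of random networks with explosive percolation', *Physical Review Letters* 103.

Hou, Z. and Liu, J. (2026), 'Recovery thresholds for hidden weighted sparse graphs', arXiv:2606.14335.

MacDonald, P. W. and Kolaczyk, E. D. (2026), 'Inference for subgraph densities in noisy dynamic networks', arXiv:2608.05407.

Makur, A. and Polyanskiy, Y. (2018), 'Comparison of channels: criteria for domination by a symmetric channel', *IEEE Transactions on Information Theory* 64.

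Mossel, E., Neeman, J. and Sly, A. (2015), 'Reconstruction and estimation in the planted partition model', *Probability Theory and Related Fields* 162.

Polyanskiy, Y. and Wu, Y. (2020), 'Application of the information-percolation method to reconstruction problems on graphs', *Mathematical Statistics and Learning* 2.

Riordan, O. and Warnke, L. (2012), 'Achlioptas process phase transitions are continuous', *Annals of Applied Probability* 22.

Viles, W., Ginestet, C. E., Tang, A., Kramer, M. A. and Kolaczyk, E. D. (2016), 'Percolation under noise: detecting explosive percolation using the second-largest component', *Physical Review E* 93, 052301.

Wee, T. L. H. and Mao, C. (2025), 'Cluster expansion of the log-likelihood ratio: optimal detection of planted matchings', preprint.

Wormald, N. C. (1995), 'Differential equations for random processes and random graphs', *Annals of Applied Probability* 5.

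Zhu, X., Shappell, H., Kramer, M. A., Chu, C. J. and Kolaczyk, E. D. (2021), 'Inferring the type of phase transitions undergone in epileptic seizures using random graph hidden Markov models for percolation in noisy dynamic networks', arXiv:2102.11948.
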